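# Covariance-Free Sparse Bayesian Learning on Incoherent Tight Frames: Universality and Mean-Square Recovery of Random Signals at Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-free expectation-maximization (CoFEM) accelerates sparse Bayesian learning by replacing the posterior covariance with $K$ random probes and $U$ conjugate gradient steps. Its original analysis assumes convergence, and obtains dimension-free bounds from the restricted isometry property. Fast dictionaries need not have that property when the number of nonzeros is proportional to the dimension $D$. We analyze the iterates without either assumption. In our setting the signal has i.i.d. symmetric entries of finite variance, the noise is Gaussian with known precision $\beta$, the M-Step is clipped, and the number of iterations does not grow with $D$.

First, on every dictionary of bounded norm, CoFEM reproduces exact EM to any mean-square accuracy, with $K$ and $U$ independent of the dictionary and its size. Second, both algorithms have the same high-dimensional limit on all dictionaries that share a spectrum and satisfy a fourth-moment incoherence condition. For tight frames this condition is also necessary. Third, on every incoherent tight frame, both algorithms recover signals with a sufficiently small constant fraction of nonzeros. The limiting mean-square error decays geometrically until it is $O(1/\beta)$, and the number of probes need depend only on the sampling ratio. For a randomly subsampled cosine transform and fixed $\beta$, this takes $O(D\log D)$ time.

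## I. Introduction

Many inverse problems in signal processing ask for a sparse vector $z\in\mathbb R^D$, given a dictionary $\Phi\in\mathbb R^{N\times D}$ and noisy measurements

$$y=\Phi z+\varepsilon. \tag{1}$$

*Sparse Bayesian learning* (SBL) [2], [3] gives each coefficient a Gaussian prior and learns the prior precisions by expectation-maximization (EM). Every iteration needs the diagonal of a $D\times D$ inverse. Lin, Song, Bilgic and Ba [1] removed this cost with *covariance-free EM* (CoFEM), which estimates the diagonal from $K$ probe vectors, using $U$ conjugate gradient (CG) steps for each.

Their experiments suggest three general statements:

1. CoFEM is as accurate as EM whatever the dictionary, and $K$ and $U$ need not grow with $D$.
2. A subsampled discrete cosine transform (DCT) behaves like a dense random matrix.
3. Recovery succeeds when both $N$ and the number of nonzeros are proportional to $D$.

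The theory in [1] does not establish these statements. It assumes that the iterates converge and studies the E-Step in that limit. Its dimension-free bounds use the restricted isometry property (RIP), which is a real restriction at linear sparsity. For example, randomly subsampled Hadamard matrices fail RIP in that regime [5].

### A. Contributions

We prove a version of each statement. The signal is random with i.i.d. symmetric entries, the M-Step is clipped, and the number of iterations is independent of $D$. Section II gives the exact setting.

*Methodology:* We use probe vectors as a proof device. They show that exact EM is a limit of algorithms that use only matrix-vector products and entrywise maps (Section III).

*Accuracy:* For every dictionary of norm at most one, CoFEM follows EM in mean square with $K$ and $U$ independent of the dictionary (Theorem 1).

*Universality:* We prove a universality theorem for first-order algorithms with a sign symmetry, assuming only that the coherence vanishes in a fourth-moment sense (Theorem 2). The theorems of [13]–[15] require entries of size $D^{-1/2+o(1)}$, whereas we require no rate. It follows that SBL behaves on a tight frame as it does on a uniformly random one exactly when the frame is incoherent in this sense (Theorem 3).

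*Recovery:* On every incoherent tight frame, and at a small enough constant sparsity, EM and CoFEM reach the noise level at a geometric rate from the flat initialization (Theorem 4). The number of probes need not depend on the dimension, the noise level or the number of iterations. The theorem covers deterministic frames whose kernels contain vectors with only $O(\sqrt D)$ nonzeros.

## II. Sparse Bayesian Learning

### A. Generative Model

The dictionary is deterministic, and $G:=\Phi^\top\Phi$. We assume $\|\Phi\|_2\le1$, which can be arranged by rescaling $y$. We call $\Phi$ a *tight frame* if $\Phi\Phi^\top=I$, so that $G$ is a projection.

The entries of $z$ are i.i.d. from a symmetric law $\pi$ with finite variance. The noise $\varepsilon\sim\mathcal N(0,\beta^{-1}I)$ is independent of $z$. The algorithms know $\beta$ but not $\pi$. They work with the prior $\mathcal N(0,\operatorname{diag}\{\alpha\}^{-1})$, whose posterior precision and covariance are

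$$A:=\beta G+\operatorname{diag}\{\alpha\},\qquad \Sigma:=A^{-1}. \tag{2}$$

Products and functions of vectors are taken entrywise, and $v_+:=\max\{v,0\}$.

### B. EM and CoFEM

Both algorithms start from $\alpha^{(1)}=\mathbf 1$. The E-Step of EM computes $\mu=\beta\Sigma\Phi^\top y$ and $s=\operatorname{diag}\Sigma$.

The E-Step of CoFEM draws fresh Rademacher vectors $p_1,\dots,p_K$. It approximates $\beta\Sigma\Phi^\top y$ by $\mu$ and each $\Sigma p_k$ by $x_k$. Each system is given $U$ steps of CG, started at zero, with preconditioner $M:=\operatorname{diag}\{\beta+\alpha\}$. CoFEM then applies the estimator of [4], namely $s=K^{-1}\sum_kp_kx_k$.

Since this $s$ can be negative, the update needs a safeguard. We fix a constant $L>1$ and use, in both algorithms, the M-Step

$$\alpha^{(t+1)}=\max\Big\{\frac1L,\ \min\Big\{L\alpha^{(t)},\ \frac1{\mu^2+s_+}\Big\}\Big\}, \tag{3}$$

with $1/0=\infty$. The update in [1] is $1/(\mu^2+s)$. The constant $L$ may be arbitrarily large. For EM, Eq. (3) is the exact M-Step over a box containing the current iterate.

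We have $1/L\le\alpha^{(t)}\le L^{t-1}$, and hence $\|\Sigma\|_2\le L$. For fixed $t$, the right side of Eq. (3) is a bounded Lipschitz function of $(\alpha^{(t)},\mu,s)$.

We record two standard estimates. The spectrum of $M^{-1}A$ lies in $[(1+\beta L)^{-1},1]$, so the CG output $\hat x$ for a right-hand side $b$ satisfies

$$\|\hat x-\Sigma b\|_2\le\epsilon_U\|b\|_2,\qquad \epsilon_U:=2L\exp\big(-U/\sqrt{1+\beta L}\big). \tag{4}$$

With exact solves, the variance formula for the estimator [1, Lemma 1] gives

$$\mathbb E\|s-\operatorname{diag}\Sigma\|_2^2\le DL^2/K. \tag{5}$$

### C. Previous Analyses

Explicit descriptions of the EM iterates are available for orthogonal designs and denoising [6], [7]. Khanna and Murthy [8] prove support recovery for the SBL objective from multiple measurement vectors. Xiao and Slock [9] characterize stationary points for large Gaussian dictionaries. These results do not follow the iteration on an underdetermined structured dictionary.

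For convex methods, the classical coherence-based guarantees for random signals reach sparsity of order $D/\log D$ [10], [11]. At linear sparsity, deterministic frames were observed to behave like random ones [12].

The closest work to ours is that of Dudeja, Lu and Sen [13], [14] and of Wang, Zhong and Fan [15]. They prove universality for message passing, for first-order methods and for regularized least squares, and they give explicit state evolutions. Related results for deterministic transforms appear in [16]. The combinatorial proofs in [13]–[15] need nearly optimal entrywise bounds on the matrices, and the algorithms treated there do not extract diagonals of inverses.

Our proofs borrow three ideas. Lemma 2 is a form of the asymptotic freeness found in [17], [18], here for diagonal matrices with dependent entries. Freeness was used to simplify posterior variances in [19], and the centering in Eq. (13) is the one behind orthogonal and vector message passing [20], [21]. Gaussian interpolation as a route to limit laws is familiar from [22].

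## III. Reduction to First-Order Programs

**Notation.** We consider a sequence of dictionaries and suppress its index. *Bounded* means bounded by a deterministic constant along the sequence, entrywise for vectors and in spectral norm for matrices. For a random vector $v\in\mathbb R^D$, set

$$\langle v\rangle:=\limsup\frac1D\sum_j\mathbb Ev_j,\qquad \|v\|_*:=\langle v^2\rangle^{1/2}.$$

Deterministic numbers $c_1,\dots,c_D$ *settle at* $c$ if $D^{-1}\sum_j|c_j-c|\to0$.

All randomness is generated from independent *sources* $g^1,g^2,\ldots\sim\mathcal N(0,I_D)$, written collectively as $g$. The signal is an odd entrywise function of $g^1$. Each probe is the sign vector of its own source. The algorithms see the data only through $\Phi^\top y$, so we may take $\Phi^\top\varepsilon=\beta^{-1/2}G^{1/2}g^2$.

The words *odd* and *even* refer to the map $g\mapsto-g$. In both algorithms, $\mu$ and $x_k$ are odd, while $\alpha$ and $s$ are even.

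### A. Programs

**Definition 1 (Program).** A *program vector* is built from finitely many sources by a fixed finite list of steps of two kinds:

1. Form $f(v^1,\dots,v^k)$ entrywise, where $f$ is smooth and its derivatives of each positive order are bounded.
2. Form $Gv$, where $v$ is odd.

Its *depth* is the largest number of nested steps of the second kind. The class $\mathcal V$ consists of the functions of finitely many sources that are $\|\cdot\|_*$-limits of program vectors.

By the chain rule, the Jacobian of a program vector with respect to a source is a finite sum of products of copies of $G$ and diagonal matrices. The diagonals are the bounded program vectors $\partial_if(v^1,\dots,v^k)$. Hence the Jacobian is bounded.

A step of the second kind produces a vector with mean zero. Induction and Gaussian concentration therefore show that the entries of a program vector are sub-Gaussian, uniformly in the coordinate and the dictionary.

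### B. EM as a Limit of Programs

**Lemma 1.** *For every sequence of dictionaries, the following hold.*

*(a) If $v\in\mathcal V$, then $\|v\,1\{|v|>r\}\|_*\to0$ as $r\to\infty$.*

*(b) The class $\mathcal V$ is closed under entrywise continuous maps of at most linear growth, and under multiplication of odd elements by $G$. It contains $z$, $\Phi^\top y$ and the probes.*

*(c) Let $\alpha\in\mathcal V$ be even, bounded and at least $1/L$. Then $\Sigma b\in\mathcal V$ for every odd $b\in\mathcal V$, and $\operatorname{diag}\Sigma\in\mathcal V$.*

*Consequently, all iterates of EM belong to $\mathcal V$.*

*Proof.* Part (a) holds for a program vector $u$ by sub-Gaussianity. It passes to limits because

$$|v|1\{|v|>r\}\le2|v-u|+|u|1\{|u|>r/2\}.$$

For (b), part (a) lets us replace a continuous map of linear growth by a smooth compactly supported one, with arbitrarily small error. The new map is Lipschitz, so we can then replace its arguments by program vectors. If $v$ is odd and $u$ approximates it, then $(u(g)-u(-g))/2$ is an odd program vector that approximates it at least as well. This gives $Gv\in\mathcal V$. The last claim follows from the density of smooth compactly supported functions in Gaussian $L^2$, and from uniform polynomial approximation of the square root on $[0,1]$.

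For (c), the spectrum of $A$ lies in a fixed compact subset of $(0,\infty)$. So $\Sigma$ is a uniform limit of polynomials in $A$, and (b) gives $\Sigma b\in\mathcal V$. Now take probes independent of $\alpha$. The vector $K^{-1}\sum_kp_k(\Sigma p_k)$ lies in $\mathcal V$, and by Eq. (5) it is within $L/\sqrt K$ of $\operatorname{diag}\Sigma$. Let $K\to\infty$. ∎

By part (a), an event of vanishing probability contributes nothing to $\|v\|_*$ when $v\in\mathcal V$.

## IV. Theoretical Analysis of CoFEM

### A. A Theory for $K$ and $U$ on Arbitrary Dictionaries

A small error in $\alpha$ could be amplified if $\mu$ were concentrated on a few coordinates. Lemma 1 rules this out for every dictionary, which leads to our first result.

**Theorem 1.** *Fix $\pi,\beta,L$, a number of iterations $T$ and a tolerance $\epsilon>0$. There are $K_0$ and $U_0$ with the following property. For all $N,D$, all $\Phi\in\mathbb R^{N\times D}$ with $\|\Phi\|_2\le1$, and all $K\ge K_0$, $U\ge U_0$ and $t\le T$,*

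$$\frac1D\,\mathbb E\Big[\|\mu^{(t)}_{\rm CoFEM}-\mu^{(t)}_{\rm EM}\|_2^2+\|s^{(t)}_{\rm CoFEM}-s^{(t)}_{\rm EM}\|_2^2\Big]\le\epsilon .$$

The two algorithms receive the same data, and each follows its own sequence of precisions. Thus the bound includes all accumulated error. It applies to highly coherent dictionaries such as convolutions. We do not estimate $K_0$ and $U_0$. The proof is in Appendix A.

### B. A Theory for Incoherent Dictionaries

**Definition 2 (Incoherence).** A sequence of possibly random matrices $W$ is *flat* if it is bounded and

$$\frac1D\,\mathbb E\sum_{i,j}W_{ij}^4\to0 .$$

A sequence of dictionaries with $D\to\infty$ is *incoherent with moments* $(m_k)$ if $G^k-m_kI$ is flat for every $k\ge1$.

The $m_k$ are then the limiting spectral moments of $G$. For tight frames with $N/D\to\delta$, incoherence is the single condition that $G-\delta I$ be flat. Since $\|G-\delta I\|_F^2\le D$, a sufficient condition is

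$$\max_{i,j}|(G-\delta I)_{ij}|\to0, \tag{6}$$

at any rate.

We use two facts about smooth functions $F,H$ of a standard Gaussian vector $g$, with gradients of polynomial growth. The first is the Poincaré inequality [23]:

$$\mathbb E|F-\mathbb EF|^q\le C\,\mathbb E\|\nabla F\|_2^q\qquad(q=2,4),$$

with an absolute constant $C$. The second is the covariance identity [24]:

$$\operatorname{Cov}(F,H)=\int_0^1\mathbb E\big[\nabla F(g_\tau)^\top\nabla H(g)\big]\,d\tau, \tag{7}$$

where $g_\tau:=\tau g+\sqrt{1-\tau^2}\,g'$ and $g'$ is an independent copy of $g$.

The next lemma is the main tool. Its diagonal matrices may depend on one another and on the dictionary.

**Lemma 2.** *Let $\Psi_0,\dots,\Psi_k$ be deterministic and flat. Let $\lambda^1,\dots,\lambda^k$ be bounded smooth vector functions of $g$, with bounded Jacobians $J_1,\dots,J_k$. Suppose that the means $\mathbb E\lambda^r_j$ settle at zero for each $r$. With $\Lambda_r:=\operatorname{diag}\{\lambda^r\}$, the product*

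$$W:=\Psi_0\Lambda_1\Psi_1\cdots\Lambda_k\Psi_k$$

*is flat. In particular, $\|\operatorname{diag}W\|_*=0$.*

*Proof.* Subtracting the means from the $\lambda^r$ changes $W$ by a bounded matrix of Frobenius norm $o(\sqrt D)$. Such a matrix is flat, so we may assume $\mathbb E\lambda^r=0$.

We use induction on $k$. The case $k=0$ is the hypothesis. For $k\ge1$, write $W=W_r^-\Lambda_rW_r^+$. The shorter products $W_r^\pm$ are flat.

We first bound the fluctuations. The derivative of $W_{ij}$ with respect to $\lambda^r_l$ is $(W_r^-)_{il}(W_r^+)_{lj}$. The Poincaré and Cauchy–Schwarz inequalities give

$$
\begin{aligned}
\sum_{i,j}\mathbb E(W_{ij}-\mathbb EW_{ij})^4
&\le C\sum_r\mathbb E\sum_{i,j}\Big(\sum_l(W_r^-)_{il}^2(W_r^+)_{lj}^2\Big)^2\\
&\le C\sum_r\mathbb E\Big[\|W_r^+\|_2^4\sum_{i,l}(W_r^-)_{il}^4\Big]=o(D).
\end{aligned}
$$

We next bound the mean $\mathbb EW=\Psi_0\,\mathbb E[\Lambda_1W_1^+]$. The $(i,j)$ entry of the last factor is $\operatorname{Cov}(\lambda^1_i,(W_1^+)_{ij})$. For $r\ge2$, write $W_1^+=V_r\Lambda_rW_r^+$, where $V_r$ is flat by induction. Put $Q_r:=J_1(g_\tau)J_r(g)^\top$, which is bounded. Eq. (7) gives

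$$\mathbb E[\Lambda_1W_1^+]=\sum_{r\ge2}\int_0^1\mathbb E\big[(Q_r\circ V_r)W_r^+\big]\,d\tau ,$$

where $\circ$ is the entrywise product. Since $\sum_{i,l}(Q_r)_{il}^4\le D\|Q_r\|_2^4$, we have

$$\mathbb E\|Q_r\circ V_r\|_F^2\le C\sqrt D\,\Big(\mathbb E\sum_{i,l}(V_r)_{il}^4\Big)^{1/2}=o(D),$$

uniformly in $\tau$. Thus $\|\mathbb EW\|_F^2=o(D)$, and $\mathbb EW$ is flat as well. ∎

Eq. (7) expresses the moments of a program through diagonals of products of Jacobians, and Lemma 2 evaluates those diagonals. This gives a statement that is not specific to SBL.

**Theorem 2.** *Let the dictionaries be incoherent, and let $v^1,\dots,v^k$ be program vectors. There is a law $\varrho$ on $\mathbb R^k$ such that $\mathbb Ef(v^1_j,\dots,v^k_j)$ settles at $\int f\,d\varrho$ for every continuous $f$ of polynomial growth. The law depends on the dictionaries only through their moments.*

The proof is in Appendix B. Combined with Lemma 1, the theorem yields universality of the whole trajectory.

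**Theorem 3.** *Fix $\pi,\beta,L,T$. Run EM, or CoFEM with any fixed $K,U\ge1$.*

*(a) Let the dictionaries be incoherent. For every continuous $\psi$ of at most quadratic growth,*

$$\frac1D\sum_j\psi\Big(z_j,\big(\alpha_j^{(t)},\mu_j^{(t)},s_j^{(t)}\big)_{t\le T}\Big) \tag{8}$$

*converges in $L^1$ to a constant. The constant depends on the dictionaries only through their moments.*

*(b) Consider tight frames with $D\to\infty$ and $N/D\to\delta\in(0,1)$. Let $\pi$ have bounded support, with $\mathbb Ez_1^4>3(\mathbb Ez_1^2)^2$. Suppose that, for EM with $T=1$, the averages (8) have the same limits as on incoherent tight frames of ratio $\delta$. Then the frames are incoherent.*

Part (a) holds at every sparsity, whether or not recovery succeeds. It covers the reconstruction error, the learned precisions and the joint law of errors and error bars. On an incoherent tight frame, all of these agree with their values for a Gaussian matrix with orthonormalized rows.

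Part (b) shows that Definition 2 cannot be weakened for tight frames. Its moment condition holds whenever $0<\mathbb P(z_1\ne0)<1/3$. The proof is in Appendix C.

### C. A Theory for Recovery at Linear Sparsity

Theorem 1 allows $K$ to grow with the number of iterations and the target accuracy. For sparse signals this is unnecessary, because the iteration contracts the errors made by the probes.

**Theorem 4.** *For each $\delta\in(0,1)$ there are $\rho_0>0$ and $C_0<\infty$ with the following property. Let the dictionaries be incoherent tight frames with $N/D\to\delta$. Suppose that*

$$\mathbb P(z_1\ne0)\le\rho_0,\qquad \mathbb Ez_1^2\le\rho_0,\qquad \beta\ge C_0,\qquad L\ge\frac4{(1-\delta)^2}.$$

*Run EM, or CoFEM with*

$$K\ge C_0\log L,\qquad U\ge C_0\sqrt{\beta L}\,\log\beta\,\log L .$$

*Let $\mathrm{MSE}_t:=\lim D^{-1}\mathbb E\|\mu^{(t)}-z\|_2^2$. Then there is $T\le C_0\log\beta$, the same for all such dictionary sequences, with*

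$$\mathrm{MSE}_t\le(1-\delta/2)^{t-1}\quad(t\le T),\qquad \mathrm{MSE}_T\le C_0/\beta .$$

Fix any symmetric law of finite variance for the nonzero amplitudes. Both conditions on $z$ then hold once the fraction of nonzeros is below a positive constant. No minimum amplitude is required.

The order $1/\beta$ cannot be improved in general. With Gaussian amplitudes, an error of this order remains in a nonzero coefficient even if the support and all other coefficients are revealed. The theorem makes no claim about iterations after $T$. The proof is in Appendix D.

**Corollary 1.** *Form $\Phi$ by keeping each row of the orthogonal DCT or Walsh–Hadamard matrix independently with probability $\delta$. Let $\pi$ and $\beta$ be as in Theorem 4. For almost every sequence of row sets, CoFEM attains limiting mean-square error $O(1/\beta)$ with $O(1)$ probes per iteration, $O(D)$ memory and $O(\sqrt\beta\,\log^2\beta\cdot D\log D)$ arithmetic operations. The constants depend only on $\delta$.*

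*Proof.* Each entry of $G-\delta I$ is a sum of $D$ independent centered variables of size at most $2/D$. By Hoeffding's inequality and the Borel–Cantelli lemma, the maximum in Eq. (6) is almost surely $O(\sqrt{\log D/D})$. Apply Theorem 4 with the smallest permitted $L$, $K$ and $U$. The algorithm uses $O(TKU)$ fast transforms. ∎

Theorem 4 also applies to $\Phi=[\,I\ \ H_N]/\sqrt2$, where $H_N$ is the orthogonal Walsh–Hadamard matrix and $N=4^k$. Here $H_N$ maps the indicator of a subgroup of size $\sqrt N$ to another such indicator. So $\Phi$ has a null vector with $2\sqrt N$ nonzeros, and no method can recover all $\sqrt N$-sparse signals. CoFEM nevertheless recovers random signals with a linear number of nonzeros in mean square.

## V. Conclusion

For i.i.d. symmetric signals and a clipped M-Step, CoFEM follows EM on every bounded dictionary, using a dimension-free number of matrix-vector products. On incoherent tight frames, both algorithms behave as they do on a uniformly random frame, and they reach the noise level at small linear sparsity.

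Our results are asymptotic and concern mean-square error. They do not give exact support recovery or a closed form for the limits in Theorem 3. We have not computed $\rho_0$, and we do not claim that it reaches the sparsity levels simulated in [1]. By Theorem 3, the true threshold for mean-square recovery can be determined by studying uniformly random frames alone.

## Appendix A: Proof of Theorem 1

If the theorem fails, there is a sequence of dictionaries, with $K,U\to\infty$, along which the bound fails at some fixed $t\le T$. Mark the CoFEM quantities with tildes. We show by induction on the iteration that

$$\|\tilde\alpha-\alpha\|_*=\|\tilde\mu-\mu\|_*=\|\tilde s-s\|_*=0,$$

which is a contradiction.

The precisions agree initially. Suppose that $\|\tilde\alpha-\alpha\|_*=0$ at iteration $t$. We have

$$\tilde\Sigma-\Sigma=\tilde\Sigma\operatorname{diag}\{\alpha-\tilde\alpha\}\,\Sigma .$$

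Hence $\|\tilde\Sigma-\Sigma\|_F\le L^2\|\alpha-\tilde\alpha\|_2$, and so $\|\operatorname{diag}\tilde\Sigma-s\|_*=0$. For every $r>0$, the same identity gives

$$\|\beta\tilde\Sigma\Phi^\top y-\mu\|_*\le L\|(\alpha-\tilde\alpha)\mu\|_*\le Lr\|\alpha-\tilde\alpha\|_*+L^{t}\|\mu\,1\{|\mu|>r\}\|_* .$$

By Lemma 1, the right side tends to zero as $r\to\infty$.

The solver and probe errors vanish by Eqs. (4) and (5). Thus $\|\tilde\mu-\mu\|_*=\|\tilde s-s\|_*=0$. The M-Step is Lipschitz, so the next precisions also agree in $\|\cdot\|_*$. ∎

## Appendix B: Proof of Theorem 2

It suffices to prove that $\varrho$ exists for every incoherent sequence. Two sequences with the same moments can be interleaved into a third, so their limits must then agree.

We use induction on the depth, for all programs and all numbers of sources at once. At depth zero the coordinates are i.i.d. Assume the claim at depth $d$.

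Let $\mathcal B$ be the set of bounded program vectors of depth at most $d$. It contains the constants and is closed under sums and products. By the induction hypothesis, the means of each element of $\mathcal B$ settle.

**Step 1: Diagonals of products.** Consider

$$W=\Lambda_0\,q_1(G)\,\Lambda_1\cdots q_k(G)\,\Lambda_k,$$

where the $q_i$ are polynomials and the $\Lambda_i$ are diagonal matrices with diagonals in $\mathcal B$. We claim that $\|\operatorname{diag}W-\varphi\|_*=0$ for some $\varphi\in\mathcal B$.

This is clear for $k=0$. For $k\ge1$, subtract from each $q_i(G)$ the multiple of $I$ that makes it flat. Subtract from each of $\Lambda_1,\dots,\Lambda_{k-1}$ its limiting mean. The resulting product has negligible diagonal, by Lemma 2. It differs from $W$ by a linear combination of products in which at least one of these factors is a scalar. Merging the neighbors of that factor lowers $k$, so the claim follows by induction.

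**Step 2: Mixed moments.** Let $w^i=Gu^i$, where the $u^i$ are odd program vectors of depth at most $d$. Repetitions are allowed. We claim that, for every $\varphi\in\mathcal B$, the numbers

$$\mathbb E\big[w^1_j\cdots w^m_j\,\varphi_j\big] \tag{9}$$

settle. We use induction on $m$, and the case $m=0$ is known.

Since $\mathbb Ew^1_j=0$, expression (9) is the covariance of $w^1_j$ with the remaining product. Apply Eq. (7) and the product rule. We obtain one term for each factor $v$ in the list $w^2,\dots,w^m,\varphi$, namely

$$\int_0^1\mathbb E\Big[\Pi^v_j\,\big(J_{w^1}(g_\tau)J_v(g)^\top\big)_{jj}\Big]\,d\tau .$$

Here $J$ denotes the Jacobian, and $\Pi^v$ is the product of the other factors in that list.

Fix $\tau$. Substituting $g_\tau$ for $g$ in a program gives a program of the same depth in the sources $(g,g')$. Moreover, $J_{w^i}=GJ_{u^i}$. Hence $J_{w^1}(g_\tau)J_v(g)^\top$ is a finite sum of products of the form treated in Step 1.

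We may therefore replace its diagonal by an element of $\mathcal B$. The error settles at zero, by Cauchy–Schwarz and the uniform moment bounds on $\Pi^v_j$. The integrand now has the form (9) with at most $m-1$ factors $w^i$, so it settles. The original integrand is bounded uniformly in $j$ and $\tau$, and dominated convergence proves the claim.

**Step 3: The limit law.** Any finite list of program vectors of depth at most $d+1$ is an entrywise Lipschitz function of two lists. One consists of vectors $w^i$ as above, and the other of vectors of depth at most $d$.

All these entries are uniformly sub-Gaussian. Monomials in the second list can thus be approximated by elements of $\mathcal B$, in $L^2$ and uniformly in $j$. By Step 2, every joint moment of the two lists settles.

There are countably many moments. So there are sets of $D-o(D)$ coordinates on which each moment converges uniformly. Sub-Gaussian laws are determined by their moments. Hence the joint laws converge to one common limit along every choice of coordinates from these sets. The uniform tail bounds extend the convergence to continuous functions of polynomial growth, and they make the remaining $o(D)$ coordinates negligible. ∎

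## Appendix C: Proof of Theorem 3

**Step 1: Averages in $\mathcal V$.** Consider $D^{-1}\sum_j\psi(v^1_j,\dots,v^k_j)$. Suppose first that the $v^i$ are program vectors and that $\psi$ is smooth with compact support. The mean converges by Theorem 2, and the variance is $O(1/D)$ by the Poincaré inequality. So the average converges in $L^1$ to a constant.

Since $\psi$ is Lipschitz, this extends by approximation to all $v^i\in\mathcal V$. Lemma 1(a) then extends it to continuous $\psi$ of at most quadratic growth.

**Step 2: CG preserves $\mathcal V$.** Let $\alpha$ and $b$ be as in Lemma 1(c). Put $x:=\Sigma b$ and $v^i:=(M^{-1}A)^ix$. These vectors and their images under $A$ lie in $\mathcal V$. By Step 1, their inner products in the form $D^{-1}A$ converge in probability to constants.

The CG output $\hat x$ is the $A$-orthogonal projection of $x$ onto the span of $v^1,\dots,v^U$. There are two cases.- If the limiting Gram matrix of $v^1,\dots,v^U$ is nonsingular, the coefficients of the projection converge to constants.
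- If it is singular, some fixed nontrivial combination $\sum_ic_iv^i$ has norm $o(\sqrt D)$ in probability. Let $i_0$ be the first index with $c_{i_0}\ne0$, and apply the bounded matrix $(M^{-1}A)^{-i_0}$. This shows that $x$ is within $o(\sqrt D)$ of the span, and hence of $\hat x$.

In either case, $\hat x$ is within $o(\sqrt D)$ in probability of an element of $\mathcal V$. Since $\|\hat x\|_2\le C\|x\|_2$, Lemma 1(a) upgrades this to distance zero in $\|\cdot\|_*$. Thus $\hat x\in\mathcal V$.

It follows that all iterates of both algorithms lie in $\mathcal V$. Step 1 gives the convergence of (8), and interleaving shows that the limit depends only on the moments. This proves (a).

**Step 3: Necessity.** For a tight frame, $\mu^{(1)}=\frac\beta{1+\beta}\Phi^\top y$. Put $\Psi:=G-\delta I$ and

$$r:=(1+1/\beta)\mu^{(1)}-\delta z=\Psi z+\Phi^\top\varepsilon .$$

Additivity of cumulants gives

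$$\mathbb Er_j^4=3(\mathbb Er_j^2)^2+\big(\mathbb Ez_1^4-3(\mathbb Ez_1^2)^2\big)\sum_l\Psi_{jl}^4 . \tag{10}$$

Here

$$\mathbb Er_j^2=\big((1-2\delta)G_{jj}+\delta^2\big)\mathbb Ez_1^2+G_{jj}/\beta,$$

whose average tends to $\sigma^2:=\delta(1-\delta)\mathbb Ez_1^2+\delta/\beta$. For incoherent frames, $G_{jj}$ settles at $\delta$, so the average of Eq. (10) tends to $3\sigma^4$.

The $r_j$ are uniformly sub-Gaussian because $\pi$ has bounded support. The hypothesis of (b) therefore gives the same limit $3\sigma^4$ for the frames under consideration. By Jensen's inequality, the first term on the right of Eq. (10) already averages to at least $3\sigma^4-o(1)$. Hence $\sum_{j,l}\Psi_{jl}^4=o(D)$. ∎

## Appendix D: Proof of Theorem 4

Constants $C$, and those in $O(\cdot)$, depend only on $\delta$. We fix a sufficiently small $\eta=\eta(\delta)$, set $\rho_0:=\eta^3$, and choose $C_0$ last. Let $\mathcal S$ be the support of $z$, and put $\Psi:=G-\delta I$.

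**Step 1: Choice of dictionary.** By Theorem 3, it suffices to treat one incoherent sequence of tight frames. We choose it so that

$$\lim_{\nu\downarrow0}\ \limsup\ \max_{|\mathcal T|\le\nu D}\|\Psi_{\mathcal T,\mathcal T}\|_2=0 . \tag{11}$$

Such a sequence exists by the standard argument of [25]. Let $G$ be a uniformly random projection of rank $N=\lfloor\delta D\rfloor$. For each unit vector $v$, concentration on the sphere gives

$$\mathbb P\big(|v^\top Gv-N/D|>u\big)\le2e^{-cu^2D}$$

with an absolute $c>0$. Polarization and a union bound give Eq. (6). A union bound over $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\nu D\rfloor$ gives Eq. (11), since these nets have at most $(9e/\nu)^{\nu D}$ points in total. Both conclusions hold almost surely, and we fix one realization.

**Step 2: Reference scale and invariants.** At iteration $t$, the empirical law of $\alpha$ converges by Theorem 3. Define the deterministic number $\theta=\theta_t\in(0,\delta\beta)$ by

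$$\Big\langle\frac\theta{\theta+\alpha}\Big\rangle=\frac{\delta-\theta/\beta}{1-\theta/\beta}=:\bar h .$$

The left side increases from zero and the right side decreases from $\delta$ to zero, so the solution exists and is unique. Put

$$h:=\frac\theta{\theta+\alpha},\qquad a_1:=1,\qquad a_{t+1}:=a_t+\theta_t,\qquad \lambda:=\frac{a_t}{a_{t+1}},\qquad x:=\frac\alpha{a_t}.$$

We track three quantities:

$$E_t:=\|(x-1)_+\|_*,\qquad F_t:=\big\langle(1/x-1)_+1_{\mathcal S^c}\big\rangle,\qquad R_t:=\big\langle z^2\min\{\alpha,a_t\}\big\rangle .$$

They measure precisions that are too large, precisions off the support that are too small, and shrinkage of the signal. We show that, as long as $a_t\le\eta^3\beta$, the bounds

$$E_t\le\eta^2,\qquad F_t\le\eta,\qquad R_t\le\eta^2 \tag{12}$$

pass from $t$ to $t+1$. They hold at $t=1$, and $a_1\le\eta^3\beta$ for large $C_0$.

Assume Eq. (12) up to iteration $t$, with $a_t\le\eta^3\beta$. Then

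$$\langle|x-1|\rangle\le E_t+F_t+\rho_0\le3\eta .$$

As a function of $x\ge0$, the quantity $h$ differs from its value $1-\lambda$ at $x=1$ by at most $|x-1|$. Therefore $|\bar h-(1-\lambda)|\le3\eta$ and $\langle|h-\bar h|\rangle\le6\eta$.

Since $\bar h\le\delta$, it follows that $\theta\le Ca_t\le C\eta^3\beta$. Hence $\bar h=\delta+O(\eta)$ and $\lambda=1-\delta+O(\eta)$. For small $\eta$, we conclude that

$$\frac{1-\delta}2\le\lambda\le1-\frac\delta2,\qquad \frac{a_t}C\le\theta\le Ca_t .$$

The same bounds at earlier iterations give $(1-\delta/2)^{-(t-1)}\le a_t\le L^{t-1}$. In particular, $t\le C\log\beta$.

**Step 3: The covariance.** Define

$$\Delta:=\operatorname{diag}\{\alpha+\theta\}^{-1},\qquad H:=\operatorname{diag}\{h\},\qquad B:=H-\bar hI,\qquad X:=\frac{\Psi}{\delta(1-\bar h)} .$$

The matrix $I-\bar hX$ acts as $\theta/(\beta\delta)$ on the range of $G$, and as $1/(1-\bar h)$ on its kernel. Checking these two subspaces gives $(I-\bar hX)(\beta G-\theta I)=\theta X$. Since $A=\Delta^{-1}+\beta G-\theta I$, we obtain

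$$(I-\bar hX)\,A\,\Delta=I+XB. \tag{13}$$

Let $\mathcal E$ be the event that $|\mathcal S|\le2\eta^3D$ and $\sum_j|B_{jj}|\le7\eta D$. Its probability tends to one by Theorem 3 and the law of large numbers. It is determined before the current probes are drawn. All vectors estimated below are bounded or are dominated by elements of $\mathcal V$, so we may restrict attention to $\mathcal E$.

Let $\Theta$ be diagonal, with entries $1$ on $\mathcal S$ and $|B_{jj}|^{1/2}$ elsewhere. Then $B=\Theta B'\Theta$ for a diagonal $B'$ with $\|B'\|_2\le1$. On $\mathcal E$, at most $9\sqrt\eta\,D$ entries of $\Theta$ exceed $\eta^{1/4}$. Eq. (11) therefore gives, for large $D$,

$$\|\Theta X\Theta\|_2\le\kappa,\qquad\text{where }\kappa=\kappa(\eta)\to0\text{ as }\eta\to0 .$$

Take $\eta$ so small that $\kappa\le1/2$. For $k\ge1$, the norm of $X(BX)^k$ is at most $\|X\|_2^2\kappa^{k-1}$. So the series

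$$Y:=\sum_{k\ge0}(-1)^kX(BX)^k$$

converges, $(I+XB)^{-1}=I-YB$, and $Y=(I+XB)^{-1}X$. Moreover,

$$\|Y\|_2\le C,\qquad \|Y_{\mathcal S,\mathcal S}\|_2\le2\kappa,\qquad \|1_{\mathcal E}\operatorname{diag}Y\|_*=0 . \tag{14}$$

The second bound follows from $\|\Theta X(BX)^k\Theta\|_2\le\kappa^{k+1}$.

For the third, note that $h-\bar h$ is a bounded element of $\mathcal V$ with limiting mean zero. By smooth truncation and Theorem 2, it is a limit of uniformly bounded program vectors whose means settle at zero. Lemma 2 applies to these approximations. For fixed $k$, the product $X(BX)^k$ is Lipschitz in Frobenius norm as a function of bounded $B$. Hence each term of the series has negligible diagonal, and the tail is uniformly small on $\mathcal E$.

Eq. (13) now yields

$$\Sigma=\Delta(I-YB)(I-\bar hX)=\Delta(I-YH). \tag{15}$$

**Step 4: The E-Step.** Define $w$ and $\chi$ by writing the computed moments as

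$$\mu=h\,(z+w),\qquad s=\frac{1+\chi}{\alpha+\theta}.$$

The exact mean is $z-\Sigma(\alpha z)+\beta\Sigma\Phi^\top\varepsilon$, and $\Phi^\top\varepsilon$ lies in the range of $G$. Eq. (15) thus gives

$$w=Y(I-H)z+\delta^{-1}(I-YB)\Phi^\top\varepsilon+w',$$

$$\chi_j=-h_jY_{jj}+\xi_j+\chi_j',\qquad \xi_j:=-\frac1K\sum_k\sum_{l\ne j}Y_{jl}\,h_l\,p_{k,j}\,p_{k,l}.$$

Here $w'$ and $\chi'$ are the solver errors. For EM, the terms $w'$, $\chi'$ and $\xi$ are absent.

Eq. (4) gives $\|w'\|_*\le C\beta L^t\epsilon_U$ and $\|\chi'\|_*\le CL^t\epsilon_U$. Since $t\le C\log\beta$, a large $C_0$ ensures

$$\epsilon_U\le\eta^7\beta^{-2}L^{-2t-1}.$$

Next, $(1-h)^2\le\min\{\alpha/\theta,1\}$ implies $a_t\|(1-h)z\|_*^2\le CR_t$. Also, $a_t\|\Phi^\top\varepsilon\|_*^2\le a_t/\beta\le\eta^3$. Because $(1-h)z$ is supported on $\mathcal S$, Eq. (14) gives

$$a_t\|w\|_*^2\le C\eta^2,\qquad a_t\|w1_{\mathcal S}\|_*^2\le C(\kappa^2\eta^2+\eta^3). \tag{16}$$

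Put $\bar x:=(\alpha+\theta)/a_{t+1}=\lambda x+1-\lambda$. Then $\bar x\le L^t$ and $\|\bar x\|_*\le2$. We claim that

$$\|\chi\|_*\le\eta^3,\qquad L\,\big\|\bar x\,1\{\chi<-\eta^3\}\big\|_*\le\eta^3 . \tag{17}$$

Given everything before the current probes, $\xi_j$ is a Rademacher sum with variance at most $C/K$. Together with Eq. (14) and the bound on $\chi'$, this proves the first inequality for large $C_0$.

For the second, $\chi_j<-\eta^3$ forces one of the three terms of $\chi_j$ to exceed $\eta^3/3$ in magnitude. The three cases contribute as follows.

- The term $h_jY_{jj}$ contributes zero, by Eq. (14).
- The term $\xi_j$ contributes at most $4L\exp(-K\eta^6/C)$, by the conditional Hoeffding inequality. This is at most $\eta^3/2$ when $K\ge C_0\log L$.
- The term $\chi'_j$ contributes at most $3L^{t+1}\eta^{-3}\|\chi'\|_*\le C\eta^4$, by Markov's inequality.

This proves Eq. (17).

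**Step 5: The M-Step.** Write $\alpha^+$ and $x^+$ for the values at iteration $t+1$. We treat the three invariants in turn.

*Large precisions.* Dropping $\mu^2$ from Eq. (3) gives

$$x^+\le\max\big\{1,\ \min\{L\bar x,\ \bar x/(1+\chi)_+\}\big\}.$$

Separating the cases $\chi\ge-\eta^3$ and $\chi<-\eta^3$, we get

$$(x^+-1)_+\le\lambda(x-1)_++2\eta^3\bar x+L\bar x\,1\{\chi<-\eta^3\}.$$

By Eq. (17), and for small $\eta$,

$$E_{t+1}\le(1-\delta/2)\eta^2+5\eta^3\le\eta^2 .$$

*Small precisions.* Off the support we have $\mu^2\le w^2$, so Eq. (3) gives

$$\frac1{x^+}\le\max\Big\{\frac1{L\lambda x},\ \frac{1+|\chi|}{\bar x}+a_{t+1}w^2\Big\}.$$

The assumption on $L$ gives $1/(L\lambda)\le\lambda$. Convexity gives $1/\bar x\le\lambda/x+1-\lambda$, and also $1/\bar x\le1/(1-\lambda)\le C$. Therefore

$$(1/x^+-1)_+\le\lambda(1/x-1)_++C|\chi|+Ca_tw^2 .$$

By Eqs. (16) and (17), and for small $\eta$,

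$$F_{t+1}\le(1-\delta/2)\eta+C\eta^2\le\eta .$$

*Shrinkage.* Let $j\in\mathcal S$. If $|w_j|\le|z_j|/2$, then $\mu_j^2\ge h_j^2z_j^2/4$, and Eq. (3) gives

$$z_j^2\alpha_j^+\le z_j^2+4/h_j^2\le z_j^2+C\big(1+(x_j-1)_+^2\big).$$

Otherwise, $z_j^2a_{t+1}\le Ca_tw_j^2$. Summing over both cases and using Eq. (16),

$$R_{t+1}\le C\big(\rho_0+E_t^2+a_t\|w1_{\mathcal S}\|_*^2\big)\le C(\eta^3+\kappa^2\eta^2).$$

This is at most $\eta^2$ for small $\eta$, because $\kappa(\eta)\to0$. The induction is complete.

**Step 6: The error.** Let $T$ be the last iteration with $a_T\le\eta^3\beta$. By Step 2, $T\le C\log\beta$. We have $\mu-z=hw-(1-h)z$. So for $t\le T$, Step 4 gives

$$a_t\,\mathrm{MSE}_t\le2a_t\|w\|_*^2+2a_t\|(1-h)z\|_*^2\le C\eta^2\le1 .$$

Finally, $a_t\ge(1-\delta/2)^{-(t-1)}$ and $a_T\ge\frac{1-\delta}2a_{T+1}>\frac{1-\delta}2\eta^3\beta$. Both claims of the theorem follow. ∎
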